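# Near-minimax tuning of simulated tempering via streams of regenerative tours

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulated tempering (ST) is regenerative and can be parallelized across tours, but its ideal level affinities are the unknown negative log-normalizing constants. We determine, up to logarithmic factors, the worst-case cost of learning them on a given grid from black-box access to the reference, the potential and the exploration kernels. Let $N$ be the number of levels. Let $\bar t$ be a given upper bound on the time scale of long tours of the *perfectly tuned* reversible sampler. We compute all affinities to accuracy $\varepsilon$ with $\tilde O(N\bar t/\varepsilon^2)$ calls, arranged in $\tilde O(\bar t)$ parallel rounds. We need no initial guess, no bound on the potential, and no mixing of individual kernels. For $\bar t\ge120N^2$ and $\varepsilon\le1/8$, we prove that $\Omega(N\bar t/\varepsilon^2)$ calls are necessary, even when the normalizing constants are supplied to within a factor of two. The algorithm launches a Poisson stream of tours and discards any tour that changes a weight, which gives exact control of the bias caused by adaptation. For arbitrary invariant kernels, it also samples approximately from the target. The cost is polynomial in $N$, the inverse accuracy, and the cost per effective sample of non-reversible ST with the best sub-grid and affinities.

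## 1 Introduction

Simulated tempering (Lyubartsev et al., 1992; Marinari and Parisi, 1992) moves a Markov chain along a path of distributions from a tractable reference to a target. If the reference can be sampled exactly, the chain splits into independent tours (Geyer and Thompson, 1995). Biron-Lattes, Campbell and Bouchard-Côté (2025), henceforth BCB, used this to build an automatic parallel sampler, non-reversible simulated tempering (NRST). They measure its performance by the tour effectiveness (TE).

The main obstacle to using ST is tuning. Spreading effort evenly over the levels requires the normalizing constant of each one. BCB estimate these constants with a pilot run of parallel tempering and heuristic stopping rules. Their formula for TE assumes exact affinities and an idealized exploration step, and they leave imperfect tuning open.

We study the question behind this difficulty. *If ST would be fast with the right affinities, how much does it cost to find them?* Wrong affinities can trap the chain for an arbitrarily long time. A mode that dominates one level may be easily reachable only through colder levels, so tuning from the bottom up can miss it. Moreover, a chain that adapts to its own trajectory loses the invariance that justifies its estimates.

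Our contributions are the following.

1. A tuning algorithm in which no live tour has ever influenced the weights. With high probability, it never sets a weight below half its ideal value, for any invariant kernels.
2. An upper bound of $\tilde O(N\bar t/\varepsilon^2)$ calls and $\tilde O(\bar t)$ rounds. The only quantitative assumption is that $\bar t$ bounds the tour time scale of the perfectly tuned reversible sampler.
3. A matching black-box lower bound on calls, for $\bar t\ge120N^2$ and $\varepsilon\le1/8$. In the worst case, tuning from nothing thus costs the same, up to logarithms, as refining an almost correct answer.
4. A sampling guarantee for the same algorithm in terms of the TE of any NRST sampler built from the given levels and kernels. This bound is polynomial, and we do not claim that it is sharp.

Section 3 states the algorithm and the results, and Section 4 develops the analysis. Proofs are in Appendix A.

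## 2 Background

### 2.1 Simulated tempering

Let $\pi_0$ be a reference distribution on a Polish space. Let $V$ be a real-valued potential with $\pi_0(e^{-V})<\infty$. For a grid $0=\beta_0<\dots<\beta_N=1$, put
$$\gamma_i=e^{-\beta_iV}\pi_0,\qquad Z_i=\gamma_i(1),\qquad \pi_i=\gamma_i/Z_i .$$
The target is $\pi=\pi_N$. For $1\le i\le N$ we are given a $\pi_i$-invariant exploration kernel $K_i$. It need not be reversible or irreducible. Let $K_0$ be the identity.

Affinities $c_i$ define *weights* $w_i=e^{c_i}$, with $w_0=1$, and *masses* $a_i=w_iZ_i$. The ideal affinities, called mean energy affinities by BCB, are $c_i=-\log Z_i$. They give $a_i=1$.

During tuning, a level $i\ge1$ may be *open* or *closed*. Level $0$ is always open. A *move* from $(x,i)$ does the following.

- With probability $1/2$, it stays put.
- With probability $1/4$, it replaces $x$ by a draw from $K_i(x,\cdot)$.
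- With probability $1/8$ each, it proposes $i'=i\pm1$, and accepts with probability $\min\{1,(w_{i'}/w_i)e^{-(\beta_{i'}-\beta_i)V(x)}\}$. Proposals off the grid or into a closed level are rejected.

This kernel $P$ preserves the measure $m$ with components $m_i=w_i\gamma_i$ on open levels and $m_i=0$ on closed levels. A *tour* starts at level $0$ with $x\sim\pi_0$. It ends the first time it is at level $0$ after a move.

### 2.2 Tour time scale and cost

For bounded $f=(f_0,\dots,f_N)$, define
$$\mathcal E(f)=\sum_{i=1}^N\iint\pi_i(dx)K_i(x,dy)\,(f_i(x)-f_i(y))^2+\sum_{i=1}^N\int(f_i-f_{i-1})^2\,d(\pi_{i-1}\wedge\pi_i).$$
The *tour time scale* $t_\star\in(0,\infty]$ is the least constant such that
$$\sum_{i=1}^N\pi_i(f_i^2)\le t_\star\,\mathcal E(f)\qquad\text{whenever }f_0\equiv0. \tag{1}$$

Suppose the $K_i$ are reversible and the affinities ideal. Then $P$, killed at level $0$, is a positive self-adjoint operator with Dirichlet form $\mathcal E/8$, so its norm is $1-1/(8t_\star)$. Thus $8t_\star$ is the exponential time scale for the end of a tour, which governs the parallel running time of regenerative simulation. For non-reversible $K_i$, the same statement holds after averaging each kernel with its time reversal. Non-reversible samplers can be faster than $t_\star$; Theorem 3.4 addresses them.

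Taking $f_i\equiv i$ shows that $t_\star\ge N^2/3$. Also, $8t_\star$ is at most $N+1$ times the relaxation time of the ideal reversible chain with fresh draws at level $0$. Indeed, under the uniform distribution on levels, a function vanishing at level $0$ has variance at least $1/(N+1)$ times its second moment.

A *call* is a draw from $\pi_0$, an evaluation of $V$, or a draw from some $K_i(x,\cdot)$. A *round* is a batch of simultaneous calls. Algorithms access the problem only through calls.

## 3 Methodology

### 3.1 Tuning with a stream of tours

The algorithm starts with weights that are too large and only ever lowers them.

> **Algorithm 1.** Input: a budget $n=2^L\ge\max\{2^{21},100N\}$.
>
> Set $\lambda=200L^3$, $\mu_s=2+s/L$ and $w_1=\dots=w_N=\infty$. Levels with infinite weight are closed.
>
> For $s=0,\dots,L-1$, *stage* $s$ opens all levels with finite weight. It then runs $n$ steps, divided into $J_s=n/2^s$ *epochs* of $2^s$ steps.
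>
> In each step:
>
> 1. **Launch** a Poisson$(\lambda)$ number of tours, each with an independent uniform label.
> 2. **Move** every live tour once. A tour at $(x,i-1)$ that proposes level $i\le N$ also submits the *bid* $b=n^5w_{i-1}e^{(\beta_i-\beta_{i-1})V(x)}$ for level $i$, whether or not it is accepted.
> 3. **Overflow.** Tours at level $0$ end. Every level $i\ge1$ holding more than $\lambda\mu_s$ tours is emptied and closed.
>
> At the end of each epoch:
>
> 4. **Requests.** Each closed level $i$ with finite weight makes the request $(i,w_i/2)$. Each bid $b<w_i/2$ submitted for level $i$ in this epoch makes the request $(i,b)$.
> 5. **Service.** Take the first request, if any, ordered by level, then value, then label. Set that level's weight to the requested value, empty the level, and open it. If the request came from a live tour, discard that tour.
>
> Return $w$.

A crowded level is evidence that its weight is too large. Bids allow a weight to fall by an arbitrarily large factor at once, which removes any dependence on the range of $V$. Serving one request per epoch limits the loss of tours. The slowly growing capacity ensures that nearly tuned levels stop overflowing.

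### 3.2 Guarantees

Throughout, $C$ denotes a sufficiently large absolute constant.

**Theorem 3.1.** *Consider Algorithm 1.*

*(a) For every problem, with probability at least $1-3/n$, we have $w_iZ_i\ge1/2$ for all $i$ throughout the run.*

*(b) If $n\ge Ct_\star L^6$, then with probability at least $3/4$ the output satisfies $1/2\le w_iZ_i\le3$ for all $i$.*

A second stream, run with frozen weights, refines this output to any accuracy.

**Theorem 3.2.** *Given $\bar t\ge\max\{t_\star,2\}$ and $\varepsilon,\delta\in(0,1/2)$, one can compute $\hat c_1,\dots,\hat c_N$ such that*
$$\Pr\Big(\max_i|\hat c_i+\log Z_i|\le\varepsilon\Big)\ge1-\delta ,$$
*using $\tilde O(N\bar t/\varepsilon^2)$ calls in $\tilde O(\bar t)$ rounds. Here $\tilde O$ hides only an absolute constant and a fixed power of $\log(\bar t/(\varepsilon\delta))$.*

**Theorem 3.3.** *Let $\bar t\ge120N^2$ and $\varepsilon\le1/8$. Suppose an algorithm makes at most $W$ calls. Suppose that, on every problem with $\beta_i=i/N$, reversible kernels and $t_\star\le\bar t$, it estimates all $\log Z_i$ to within $\varepsilon$ with probability at least $2/3$. Then*
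$$W\ge\frac{N\bar t}{5000\,\varepsilon^2}.$$
*This holds even if the algorithm is told every $Z_i$ to within a factor of two.*

The last result does not require $t_\star<\infty$. Recall that NRST carries a direction along the grid. It proposes the next level in that direction, reverses direction on rejection, and then explores. If a tour has length $\tau$ and visits the target level $v$ times, then $\mathrm{TE}=\mathbb E[v]^2/\mathbb E[v^2]$. BCB measure the cost per effective sample by $\mathbb E[\tau]/\mathrm{TE}$.

**Theorem 3.4.** *Let $\varepsilon\le1/2$. Suppose that NRST with the kernels $K_i$, on some sub-grid containing $0$ and $1$ and with some affinities, has $\mathbb E[\tau]/\mathrm{TE}\le\mathcal C$. If $n\ge CN^2\mathcal C^2L/\varepsilon^5$, then a selection rule depending only on $(N,n,\varepsilon)$ returns a state from a run of Algorithm 1 with probability at least $1/8$. Given that it does, the law of this state is within $\varepsilon$ of $\pi$ in total variation.*

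## 4 Theoretical analysis

### 4.1 Probe tours

The *seed* $\omega$ of a tour consists of its launch step, its label, its initial state, and the uniform variables that drive its moves. The seeds form a Poisson process $\xi$ with intensity $\lambda\varrho$. Here $\varrho$ is counting measure on launch steps times a probability measure. The run is a deterministic function of $\xi$.

The *history* lists the overflows and services so far, with their times, levels and new weights. "At step $k$" means just after the launch in that step. Weights and masses always refer to the current step.

Given $\xi$, an extra seed defines a *probe*. It moves using the weights and open levels of the run on $\xi$, and is deleted when its level is emptied. It has no effect on the run. We *stop* the probe the first time that one of the following happens:

- **(S1)** After a move, it is at a level $i\ge1$ holding at least $\lambda\mu_s$ tours of $\xi$.
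- **(S2)** It submits a bid that would be a request, and would precede every request of $\xi$ in the entire current epoch.
- **(S3)** Its level is emptied by a service.

Integrate over $\varrho$ the positions at step $k$ of the probes that are live and not yet stopped. We will see that this gives a measure $u_km$ with $0\le u_k\le1$. We have $u_k=1$ at level $0$, and we put $u_k=0$ on closed levels. Let $\kappa_k$ be the $\varrho$-measure of probes stopped in step $k$, including any service that follows it. Both $u_k$ and $\kappa_k$ are functions of $\xi$.

**Lemma 4.1.**

*(a) Let $G\ge0$ be a function of $x$ and of the history before step $k$. Let $Y_i(G)$ be its sum over the tours at level $i$ at step $k$. Then*
$$\lambda\,\mathbb E[m_i(Gu_k)]\le\mathbb E[Y_i(G)]\le\lambda\,\mathbb E[m_i(G)].$$

*(b) Let $F\ge0$ be determined by the history before step $k$. Let $Y$ count the tours at level $i\ge1$ just after the moves of that step. Then*
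$$\mathbb E[F\,Y(Y-1)\cdots(Y-r+1)]\le\lambda^r\,\mathbb E[F\,m_i(1)^r].$$

*(c) Let $F\ge0$ be determined by the history before an epoch. Let $R$ count the tours lost by emptying levels in that epoch, including at its service. Then*
$$\lambda\,\mathbb E\Big[F\sum_{k\in\text{epoch}}\kappa_k\Big]\le\mathbb E[F(R+1)].$$

Part (a) and the capacity limit imply the following. For $i\ge1$, step $k$ in stage $s$, and $F\ge0$ determined by the preceding history,
$$\mathbb E[F\,m_i(u_k)]\le\mu_s\,\mathbb E[F]\le3\,\mathbb E[F]. \tag{2}$$
We allow $k$ to be one past the last step of the run.

### 4.2 The weights stay large enough

Put $h=1/(2L)$, and call a level $i\ge1$ *$s$-heavy* if $a_i>\mu_s-h$. An *error* is either of these events:

- a level that is not $s$-heavy overflows in stage $s$;
- a bid $b$ for level $i$ with $bZ_i<2$ is served.

Whether an error has occurred is determined by the history.

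**Lemma 4.2.** *The probability of an error during the run is at most $3/n$. In the absence of errors, all masses are at least $1/2$, and every level that overflows or is served in stage $s$ was $s$-heavy at the start of that stage.*

### 4.3 Dissipation

Let $\mathcal E_k$ be $\mathcal E(u_k)$ with every $\pi_i$ replaced by $m_i$. Define
$$d_k=\sum_{i=1}^N\pi_i\big((1-u_k)^2\big),\qquad \Phi_k=\sum_{i=1}^N\Big[\min\{a_i,6\}-m_i(2u_k-u_k^2)\Big].$$
The truncation at $6$ keeps $\Phi_k\le6N$, however wrong the weights are.

**Lemma 4.3.** *For every realization of $\xi$,*
$$\Phi_{k+1}\le\Phi_k-\tfrac18\mathcal E_k+2\kappa_k,\qquad \Phi_k\le6d_k+6\,\#\{i:a_i>6\}. \tag{3}$$
*Moreover, $\mathbb E[F\Phi_k]\ge0$ for bounded $F\ge0$ determined by the history before step $k$.*

Excessive weights can make a chain slow, but they only increase its unnormalized Dirichlet form. This is why an assumption on the ideal sampler alone suffices.

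### 4.4 Progress in one stage

Call an epoch *productive* if it serves a level whose mass afterwards is at most $n^8$. All other epochs, and their steps, are *quiet*.

The *frontier* is the largest $j\ge0$ such that $a_1,\dots,a_j\le n^8$. Let $g_k$ equal $1-u_k$ on levels up to the frontier and $1$ above it. Since $g_k\ge1-u_k$ and $g_k$ vanishes at level $0$, inequality (1) gives
$$d_k\le t_\star\,\mathcal E(g_k). \tag{4}$$

**Lemma 4.4.** *Let $E$ be an event determined by the history before stage $s$, on which at most $H\le J_s$ levels are $s$-heavy. Let $E'\subset E$ require in addition that no error occurs up to the end of the stage. Put $x=\mathbb E[1_E\Phi^+]$, with $\Phi$ evaluated at the first step of the stage.*

*On $E'$, the stage has at most $10LH$ productive epochs. Furthermore, summing over its steps,*
$$\mathbb E\Big[1_E\sum_k\kappa_k\Big]\le25J_s,\qquad \mathbb E\Big[1_{E'}\sum_{k\text{ quiet}}\mathcal E(g_k)\Big]\le16x+1201J_s. \tag{5}$$

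By (2), a level with excessive mass must contribute to $d_k$ on average. Equations (4) and (5) therefore show that few such levels remain. The next stage can then use half as many epochs, and so loses fewer tours. This iteration proves Theorem 3.1.

### 4.5 The role of tour effectiveness

For Theorem 3.4, the next inequality replaces (1).

**Lemma 4.5.** *Suppose that some NRST sampler as in Theorem 3.4 has $\mathbb E[\tau]/\mathrm{TE}\le\mathcal C$. Then every $f$ with values in $[0,1]$ and $f_0\equiv0$ satisfies*
$$\pi(f_N)^4\le2N\mathcal C^2\,\mathcal E(f).$$

## 5 Related work

Affinities are commonly estimated by pilot runs (Mitsutake and Okamoto, 2000; BCB) or by penalizing visited levels (Wang and Landau, 2001). Atchadé and Liu (2010) and Fort et al. (2015) prove asymptotic convergence of the latter approach under ergodicity conditions on the family of weighted kernels. Fort et al. (2014) quantify its efficiency in a three-state model. Nishikawa and Hukushima (2026) combine it with non-reversible tempering. In their spin glass experiments, tuning time grows no faster than round trip time.

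For adaptive biasing force methods, Lelièvre, Rousset and Stoltz (2008) prove convergence rates in the limit of infinitely many replicas, assuming conditional log-Sobolev inequalities. Lelièvre and Minoukadeh (2011) weaken this assumption in a two-channel model.

Jerrum, Sinclair and Vigoda (2004) and Ge, Lee and Risteski (2018) learn weights in polynomial time along a sequence of chains, each of which is shown to mix rapidly. Štefankovič, Vempala and Vigoda (2009) and Guo et al. (2026) estimate normalizing constants given a sampler at each temperature. Here neither resource is assumed. We know of no published bound that determines the worst-case cost of tuning from the ideal sampler alone.

Several ingredients are borrowed.

- Adapting at regeneration times is due to Gilks, Roberts and Sahu (1998). Algorithm 1 instead adapts while other tours are in progress.
- Population control appears in Aldous and Vazirani (1994) and Prellberg and Krawczyk (2004).
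- Starting from overestimates follows the optimism principle of reinforcement learning (Brafman and Tennenholtz, 2002).
- Liu et al. (2024) use bounds on total dissipation to study chains that have not mixed.
- The square in Lemma 4.5 reflects the limit on acceleration by lifting found by Chen, Lovász and Pak (1999).

## 6 Discussion

For constant accuracy, $\tilde O(N)$ workers can tune ST in time $\tilde O(\bar t)$, where $\bar t$ is any known bound on the time scale of the ideal reversible sampler's long tours. The total cost is optimal in the worst case, up to logarithms.

The optimality is not instance-wise. If every kernel mixes quickly on its own, other estimators can be cheaper. The algorithm does not certify that its budget was sufficient, although Theorem 3.1(a) holds for every admissible budget. Workers must communicate during Algorithm 1, but not afterwards. The constants and logarithmic factors are large, and we report no experiments.

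It remains open whether tuning can always be done at the cost of polylogarithmically many effective samples of the ideal reversible sampler. We also do not know whether the square of $\mathcal C$ in Theorem 3.4 is necessary.

## Appendix A: Proofs

We use the multivariate Mecke formula (Last and Penrose, 2017, Chapter 4). For measurable $\psi\ge0$, summing over ordered tuples of distinct points of $\xi$,
$$\mathbb E\sum\psi\big(\omega_1,\dots,\omega_r,\ \xi\setminus\{\omega_1,\dots,\omega_r\}\big)=\lambda^r\int\mathbb E\,\psi(\omega_1,\dots,\omega_r,\xi)\,\varrho^{\otimes r}(d\omega).$$
The standing assumption on $n$ gives $\lambda,L,N\le n$. We also use the following identity for the bid $b(x)$ from an open level $i-1$:
$$b(x)Z_i\,\pi_i(dx)=n^5\,m_{i-1}(dx). \tag{6}$$

### A.1 Proofs for Section 4

**Proof of Lemma 4.1.** We first establish three facts.

*Domination.* Fix $\xi$. The measure of positions of all live probes, stopped or not, is at most $m$, both before and after the moves of each step. This follows by induction. Launching places exactly $\pi_0=m_0$ at level $0$. Moves preserve $m$. Finally, $m_i$ decreases only when level $i$ is emptied. In particular, $0\le u_k\le1$.

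*Deletion.* Suppose some tours are live at a given moment. Removing their seeds changes neither the history up to that moment nor the trajectories of the other tours. To see this, argue by induction on time. These tours belonged to no earlier overflow, so every such overflow still occurs without them. Their removal creates no new overflow. None of them made a served request, so the first request of each completed epoch is unchanged. Consequently, the removed tours follow their probe trajectories in the reduced run.

*Insertion.* Suppose a probe $\omega$ has not been stopped before step $k$. Then the runs on $\xi$ and $\xi\cup\{\omega\}$ have the same history before step $k$, and $\omega$ follows its probe trajectory. Indeed, since (S1) has not occurred, it neither causes nor joins an overflow. Since (S2) has not occurred, it changes no service. Since (S3) has not occurred, no service removes it.

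Deletion, the Mecke formula and domination give (b) and the upper bound in (a). Insertion and the Mecke formula give the lower bound in (a).

For (c), suppose the probe $\omega$ is stopped during the epoch. By insertion, $F$ has the same value on $\xi$ and $\xi\cup\{\omega\}$. We claim that in the latter run, $\omega$ is either counted by $R$ or makes the served request.

Suppose it is not counted by $R$. Then it belongs to no overflow in this epoch. Hence the overflows and the other trajectories agree in the two runs until the service, and (S1) cannot occur. If it were stopped by (S3), then (S2) would not have occurred. The same request would be served in both runs, and $\omega$ would be counted by $R$. So it is stopped by (S2), and it makes the served request.

At most one tour per epoch makes the served request. The Mecke formula now gives (c). ∎

**Proof of Lemma 4.2.** Fix a step in stage $s$ and a level $i$. Apply Lemma 4.1(b) with $F=1\{a_i\le\mu_s-h\}$ and $r=\lambda h/2=50L^2$. By Markov's inequality, the probability of an erroneous overflow at this step and level is at most
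$$\Big(\frac{\lambda(\mu_s-h)}{\lambda\mu_s-r}\Big)^r\le(1-h/6)^r\le e^{-25L/6}\le n^{-6}.$$
There are $NLn\le n^3$ such pairs.

By (6), the set $\{x:b(x)Z_i<2\}$ has $m_{i-1}$-measure at most $2n^{-5}$. By Lemma 4.1(a), the expected number of such bids in the run is at most $2\lambda NLn\cdot n^{-5}\le2/n$. The total error probability is therefore at most $3/n$.

Assume there is no error. A level that is closed and has finite weight overflowed during the current stage, so it is $s$-heavy. Halving its weight leaves mass at least $(2-h)/2\ge1/2$. A served bid leaves mass at least $2$, and the mass before it exceeded $4$. Since weights only decrease, the remaining claims follow. ∎

**Proof of Lemma 4.3.** Write $P=(I+Q)/2$ and $u=u_k$, and work in $L^2(m)$. The kernel $Q$ preserves $m$, so its adjoint $Q^*$ is a contraction. If no probe were stopped, the density after the move would be $v=P^*u$. It satisfies $m(v)=m(u)$ and
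$$\|u\|^2-\|v\|^2\ge\tfrac12\big(\|u\|^2-\langle u,Qu\rangle\big)=\tfrac14\iint m(dz)Q(z,dz')(u(z)-u(z'))^2=\tfrac18\mathcal E_k .$$
Thus $m(2u-u^2)$ increases by at least $\mathcal E_k/8$. The contribution of level $0$ starts at its maximum value, $1$. So the contribution of the other levels increases by at least as much.

Stopping probes replaces $v$ by some $v'$ with $0\le v'\le v$. We have $(2v-v^2)-(2v'-v'^2)\le2(v-v')$, so this raises $\Phi$ by at most $2\kappa_k$. The measure $m_i$ changes only when the density on level $i$ is zero, and $\min\{a_i,6\}$ never increases. This proves the first inequality in (3).

If $a_i\le6$, the $i$th term of $\Phi_k$ equals $a_i\pi_i((1-u_k)^2)$. If $a_i>6$, it lies between $6-2m_i(u_k)$ and $6$. This gives the second inequality in (3). Applying (2) with $F\,1\{a_i>6\}$ gives the last claim. ∎

**Proof of Lemma 4.4.** Every service at least halves a weight. On $E'$, a productive service leaves a mass in $[1/2,n^8]$. Each level therefore has at most $8L+2\le10L$ productive services. By Lemma 4.2, at most $H$ levels are served in the stage.

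*Stopped mass.* A level must be served between two of its overflows in the same stage. Hence there are at most $H+J_s$ overflows on $E'$, and at most $N+J_s$ always.

Let $M=\lambda\mu_s\in[2\lambda,3\lambda]$, and let $A_k$ be the number of launches at step $k$. An overflow removes at most $3M$ tours, plus at most $(A_k-M)^+$ if it occurs at level $1$. We have
$$\mathbb E(A_k-M)^+\le\mathbb E\,2^{A_k-2\lambda}=(e/4)^\lambda\le1/n.$$
A service empties at most $M$ tours. Lemmas 4.1(c) and 4.2 therefore give
$$\mathbb E\Big[1_E\sum_k\kappa_k\Big]\le9\Big(H+J_s+\frac{3N}n\Big)+3J_s+\frac{J_s+1}{\lambda}\le25J_s .$$

*Energy.* Sum the first inequality in (3) over the stage and multiply by $1_{E'}$. The final value of $1_{E'}\Phi$ has nonnegative expectation by Lemma 4.3. Hence
$$\mathbb E\Big[1_{E'}\sum_k\mathcal E_k\Big]\le8x+400J_s. \tag{7}$$

Now work on $E'$, and consider a quiet step with frontier $j$. Its epoch has no request at a level $\le j$, since the epoch would otherwise be productive. Those levels are therefore open throughout the epoch. Their masses are at least $1/2$, so
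$$\mathcal E(g_k)\le2\mathcal E_k+\int u_k(x,j)^2\,(\pi_j\wedge\pi_{j+1})(dx),$$
where the last term is absent if $j=N$.

For $j<N$, let $S=\{x:b(x)Z_{j+1}\le n^8/2\}$. Since $a_{j+1}>n^8$, a bid from $S$ is a request. Since the epoch is quiet, it precedes all requests of $\xi$. A probe at level $j$ in $S$ is thus stopped whenever it proposes an upward move. This gives $\kappa_k\ge m_j(1_Su_k)/8$.

The integral over $S$ is therefore at most $16\kappa_k$. Outside $S$, identity (6) gives $\pi_{j+1}\le2n^{-3}m_j$. Altogether,
$$\mathcal E(g_k)\le2\mathcal E_k+16\kappa_k+2n^{-3}\sum_{i=0}^Nm_i(u_k).$$
By (2), the last term has total expectation at most $1$ over the stage. Combining this with (7) and the bound on stopped mass proves (5). ∎

**Proof of Lemma 4.5.** Let $p_i$ be the stationary level probabilities of the NRST sampler. Since $V$ is finite, its atom is accessible from every state. Kac's formula therefore applies: the expected sum of a function over a tour is $\mathbb E[\tau]$ times its stationary mean (see BCB, Theorem 3.1).

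Let $\Delta_1,\Delta_2,\dots$ be the increments of $f$ over the tempering and exploration steps of a tour. There are at most $2\tau$ of them. Both kinds of step preserve the stationary law. Hence $\mathbb E\sum\Delta_l^2$ is at most $\mathbb E[\tau]$ times
$$\sum_ip_i\iint\pi_i(dx)K_i(x,dy)(f_i(x)-f_i(y))^2+\sum_{(i,i')}\int(f_{i'}-f_i)^2\,d(p_i\pi_i\wedge p_{i'}\pi_{i'}),$$
where $(i,i')$ ranges over consecutive levels of the sub-grid.

For each $x$, the function $\beta\mapsto-\beta V(x)-\log\pi_0(e^{-\beta V})$ is concave. So $\pi_i\wedge\pi_{i'}\le\pi_l$ for $i\le l\le i'$. Telescoping $f_{i'}-f_i$ and applying Cauchy–Schwarz gives
$$\mathbb E\sum_l\Delta_l^2\le N\,\mathbb E[\tau]\,\mathcal E(f).$$

Every value of $f$ on the tour is at most $U=\min\{1,\sum|\Delta_l|\}$. Also $U^2\le U\le(2\tau\sum\Delta_l^2)^{1/2}$. Kac's formula gives $\mathbb E[v]\,\pi(f_N)\le\mathbb E[vU]$. Two more applications of Cauchy–Schwarz yield
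$$\pi(f_N)^2\le\frac{\mathbb E[U^2]}{\mathrm{TE}}\le\frac{\mathbb E[\tau]}{\mathrm{TE}}\sqrt{2N\mathcal E(f)}.\qquad∎$$

### A.2 Proofs for Section 3

**Proof of Theorem 3.1.** Part (a) is contained in Lemma 4.2.

For (b), put $H_s=J_s/(3200L^3)$ for $0\le s\le L$, where $J_L=1$. Let $E_s$ be the event that no error occurs before stage $s$ and that, for every $r\le s$, fewer than $H_r$ levels are $r$-heavy at the start of stage $r$. The start of stage $L$ means the end of the run. Since $t_\star\ge N^2/3$ and $C$ is large, we have $H_0>N$, so $E_0$ is certain.

Apply Lemma 4.4 with $E=E_s$ and $H=H_s$. Write $E_s'$ and $x_s$ for the corresponding quantities, and note that $E_{s+1}\subset E_s'$. On $E_s'$, the fraction of steps that are not quiet is at most $\rho=1/(320L^2)$.

*Step 1: the potential stays small.* We show by induction that $x_s\le200J_s$. This holds for $x_0=6N$. If it holds for $s$, then (4) and (5) give
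$$\mathbb E\Big[1_{E_s'}\sum_{k\text{ quiet}}d_k\Big]\le4500\,t_\star J_s. \tag{8}$$
On $E'_s$, inequality (3) bounds the value of $\Phi$ at the end of the stage by $6d_k+6H_s+2\sum_l\kappa_l$, for every step $k$ of the stage. Average over the quiet steps, of which there are at least $n/2$. Since $t_\star/n\le10^{-4}$,
$$x_{s+1}\le\frac{12}n\cdot4500\,t_\star J_s+6H_s+50J_s\le100J_s=200J_{s+1}.$$
Thus (8) holds in every stage.

*Step 2: the bound on heavy levels halves.* At step $k$ of stage $s$, let $\mathcal H_k=\{i:a_i>\mu_s+h\}$. These are the $(s+1)$-heavy levels. The set decreases with $k$, and it has fewer than $H_s$ elements on $E_s$. By (2), and because $\mu_s/(\mu_s+h)\le1-h/4$,
$$\frac h4\,\mathbb E\big[1_{E_s}|\mathcal H_k|\big]\le\mathbb E\Big[1_{E_s}\sum_{i\in\mathcal H_k}\pi_i(1-u_k)\Big].$$

On $E_s'$ at quiet steps, bound the sum by $h|\mathcal H_k|/8+2d_k/h$, using $y\le h/8+2y^2/h$. Otherwise, bound it by $H_s$. Now average over the stage and apply (8). The set $\mathcal H$ at the end of the stage satisfies
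$$\frac h8\,\mathbb E\big[1_{E_s}|\mathcal H|\big]\le\frac{9000\,t_\star J_s}{hn}+H_s\Big(\rho+\frac3n\Big).$$
Since $H_{s+1}=H_s/2$, Markov's inequality gives
$$\Pr\big(E_s,\ |\mathcal H|\ge H_{s+1}\big)\le32L\Big(18000\cdot3200\,\frac{t_\star L^4}{n}+\rho+\frac3n\Big).$$

Sum over the $L$ stages and add the probability of an error. This gives $\Pr(E_L^c)\le1/10+O(t_\star L^6/n)\le1/4$. On $E_L$ no level is $L$-heavy, because $H_L<1$. Hence $1/2\le a_i\le3$ for all $i$. ∎

**Proof of Theorem 3.2.** Choose $n=O(\bar t\log^6\bar t)$ large enough for Theorem 3.1(b). Abort a run of Algorithm 1 if it launches more than $2\lambda Ln$ tours. Each run then uses $O(Ln)$ rounds and $O(N\lambda Ln)$ calls, and succeeds with probability at least $2/3$.

Perform $O(\log(1/\delta))$ independent runs in parallel, and take coordinatewise medians of the weights. With probability at least $1-\delta/2$, all resulting masses lie in $[1/2,3]$. Condition on such weights.

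Open all levels and start a new stream with these weights frozen, without overflows or services. Launch at rate $\lambda'=C\varepsilon^{-2}\log(\bar t/(\varepsilon\delta))$. The tours are now independent. Their positions at step $k$ form a Poisson process with intensity $\lambda'u_km$, for a deterministic $u_k\in[0,1]$.

The calculation in Lemma 4.3 applies with $\kappa_k=0$ and $\Phi_k=m((1-u_k)^2)$. Since $\mathcal E_k\ge d_k/(2t_\star)\ge\Phi_k/(6t_\star)$,
$$\Phi_{k+1}\le\Big(1-\frac1{48t_\star}\Big)\Phi_k .$$
Initially $\Phi\le3N$. After $\lceil48\bar t\log(96N/\varepsilon^2)\rceil$ steps, we therefore have $\pi_i(1-u)\le\sqrt{2\Phi}\le\varepsilon/4$ for every $i$.

The number $Y_i$ of tours at level $i$ is then Poisson, with mean between $(1-\varepsilon/4)\lambda'w_iZ_i$ and $\lambda'w_iZ_i$. Set $\hat c_i=-\log(Y_i/(\lambda'w_i))$. Poisson tail bounds show that, with probability at least $1-\delta/2$, all these estimates are $\varepsilon$-accurate and the population never exceeds $8\lambda'N$. Aborting when it does exceed this value, or when a weight is infinite, enforces the stated cost. ∎

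**Proof of Theorem 3.3.** *The problems.* Take the state space $\{\frac12,1,\frac32,\dots,N\}$ and $V(r)=-\zeta Nr$, with $\zeta$ large. For $q\in[1,2]^N$, set
$$\pi_0(r)\propto e^{-\zeta r^2/2}\times\begin{cases}q_r,&r\text{ an integer},\\ e^{\zeta/8},&\text{otherwise.}\end{cases}$$
As $\zeta\to\infty$, the reference concentrates on $\frac12$. For $i\ge1$, the distribution $\pi_i$ concentrates on $i-\frac12,\,i,\,i+\frac12$ with relative masses $1,q_i,1$. The last of these states is absent when $i=N$. Furthermore,
$$Z_i=e^{\zeta i^2/2}\big(1+q_i+1\{i<N\}+o(1)\big). \tag{9}$$
For large $\zeta$, each listed state has probability at least $1/5$. Each $Z_i$ is also within a factor of two of its value at $q\equiv1$. We supply these values to the algorithm for every $q$.

Put $p=4/\bar t\le1/30$. Let $\nu_i$ be $\pi_i$ conditioned on $r\ne i$, and let $o_i=\pi_i(i)/(1-\pi_i(i))\le3$. Define $K_i$ as follows.

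- From $r\ne i$, jump to $i$ with probability $po_i$. Otherwise draw from $\nu_i$.
- From $i$, draw from $\nu_i$ with probability $p$. Otherwise stay.

This kernel is $\pi_i$-reversible.

*The time scale.* Take $f$ with $f_0\equiv0$. Let $D_i$ and $B_i$ be the $i$th terms of the first and second sums in $\mathcal E(f)$. Put $\bar f_i=\nu_i(f_i)$, and $\bar f_0=D_0=0$. Then
$$D_i\ge\sum_{r\ne i}\pi_i(r)(f_i(r)-\bar f_i)^2+2p\,\pi_i(i)(f_i(i)-\bar f_i)^2 .$$
In particular, $\pi_i((f_i-\bar f_i)^2)\le D_i/p$. Comparing the two means through the shared state $i-\frac12$ gives
$$(\bar f_i-\bar f_{i-1})^2\le15(D_i+D_{i-1}+B_i).$$
Hence $\sum_i\bar f_i^2\le30N^2\mathcal E(f)$, and $t_\star\le60N^2+2/p\le\bar t$.

*Information.* Under $q\equiv1$, some kernel $K_i$ is called at most $W/N$ times in expectation. Consider the alternative in which only $q_i$ changes, to $1+8\varepsilon$. By (9), for large $\zeta$ the two values of $\log Z_i$ differ by more than $2\varepsilon$. The algorithm's transcripts must therefore be at total variation distance at least $1/3$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $2/9$.

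A call to $K_i$ differs between the two problems only in a jump probability. It is $\alpha\le2p$ in the first and $\alpha'=(1+8\varepsilon)\alpha\le1/2$ in the second. The divergence of this call is at most
$$\frac{(\alpha'-\alpha)^2}{\alpha'(1-\alpha')}\le256\,\varepsilon^2p.$$

For every other call, the divergence tends to zero as $\zeta\to\infty$. This is because likelihood ratios stay bounded, and they tend to one except at state $i$, whose probability vanishes. Choose $\zeta$ so that, for every choice of $i$, these divergences are at most $\varepsilon^2p/N$. The chain rule gives $2/9\le257\varepsilon^2pW/N$, which implies the theorem. ∎

**Proof of Theorem 3.4.** Put $\eta=\varepsilon/200$, and choose a stage $s$ with $10NL/\eta\le J_s\le20NL/\eta$. The selection rule picks an independent, uniformly random step $k$ of this stage. If level $N$ then holds $Y$ tours, it returns the state of a uniformly chosen one with probability $Y/(\lambda\mu_s)$. Expectations below include the choice of $k$.

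Apply Lemma 4.4 with $E$ the whole space, $H=N$ and $x\le6N$. Without errors, at most a fraction $\eta$ of the steps are not quiet. By (5), Lemma 4.5 and Jensen's inequality,
$$\theta:=\mathbb E\,\pi_N(1-u_k)\le\frac3n+\eta+\Big(\frac{2N\mathcal C^2\cdot4500J_s}{n}\Big)^{1/4}\le3\eta .$$
By (2), $\mathbb E[1\{a_N>6\}\,\pi_N(u_k)]\le\frac12\Pr(a_N>6)$. Hence $\Pr(a_N>6)\le2\theta$.

Let $\nu$ be the sub-probability law of the returned state, and let $\nu'$ be its part on the event $\{a_N\le6\}$. Then $\nu-\nu'$ has mass at most $2\theta$. Put $z=\mathbb E[a_N1\{a_N\le6\}]/\mu_s$.

The two inequalities in Lemma 4.1(a) show that $\nu'\le z\pi$ and that $z\pi-\nu'$ has mass at most $6\theta/\mu_s\le3\theta$. By Lemma 4.2,
$$z\ge\tfrac16\big(1-2\theta-3/n\big)\ge0.16 .$$
A state is therefore returned with probability at least $z-3\theta\ge1/8$. Its conditional law is within $5\theta/z\le\varepsilon$ of $\pi$ in total variation. ∎
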